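# Who Gains from a Theory of Mind? Selection on the Preferences Being Read

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Monte, Robalino and Robson, players with a theory of mind learn the preferences of later movers and apply them in novel, randomly assembled games. We ask what remains of their gain once the last mover's preferences are themselves selected. We assume that lineages are recognized, that fitnesses are independent across players, and that naive players move blindly in novel games. In two-stage games with any positive share of mind readers, every locally optimal preference is spiteful below an increasing reference curve and altruistic above it. If the last mover's fitness is exponential and each player has $A$ moves, the first movers' fitness distribution is then within $O(\log A/A)$ of what it would be if nobody had a theory of mind. With any fixed number of stages, selfish mind readers at all earlier stages, and $A\to\infty$, an optimal last mover whose fitness has extreme value index $\xi<1$ gives the first mover's fitness rank the distribution function $x^{1-\xi}$. With heavy tails, first movers do worse than if everyone had stayed naive.

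## 1. Introduction

A player with a *theory of mind* (*ToM*) treats the choices of others as evidence about their preferences. Monte, Robalino and Robson (2012), henceforth MRR, explain why this ability is favored. Games are assembled at random from a growing stock of outcomes. For a range of growth rates, almost every game is new, but almost every pair of outcomes has been ranked in public before. A *ToM* player can then predict his opponents, while a naive player cannot.

That argument holds fixed the preferences being read. Yet a preference that others learn does two things: it determines what its owner chooses, and it determines which choices he is offered. *Which preferences are fittest among mind readers, and what do they leave of the mind readers' gain?*

Consider two stages. Player 1 picks one of several menus, and player 2 picks an outcome from it. If a menu holds nothing good for player 2, he would like to be known to choose something bad for player 1, who will then go elsewhere. If it holds something very good for him, he would like his choice to attract player 1. It turns out that a single ordering of outcomes serves both purposes as well as any menu-by-menu plan. The mind reader's hypothesis that he faces a rational opponent is therefore correct. But the ordering he discovers has the sign pattern of inequity aversion (Theorem 1).

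Our main results concern the consequences for the mind readers. Throughout, the players' fitnesses are independent, naive players move blindly in a new game, and different lineages of last movers can be told apart. Suppose that player 2's fitness is exponentially distributed and that his menus are large. Then *ToM* is a purely positional good (Theorem 2). A mind reader's lead in mean rank over a naive player is as large as it is against selfish opponents, so *ToM* spreads. But at every frequency of *ToM*, the distribution of fitness among the player 1's is the one they had before it appeared. Both statements hold up to an explicit small error.

The reason is that mind readers respond only to the *order* of their payoffs. Player 2 can stretch or compress the bands of player 1's fitness ranks from which he takes his various offers, without changing which offer is accepted. Widening a band by a factor $\varphi$ gives him $\varphi$ times as many candidates, and adds about $\log\varphi$ to his own fitness. The widths sum to one, so it is best to make each equal to the probability that play ends in that band. Player 1's rank is then uniform, just as if nobody paid attention to it.

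This neutrality extends to any number of selfish earlier movers when the last mover's menus grow (Theorem 3). Finally, we let every player have many moves, give all earlier movers *ToM*, and allow the last mover's fitness any extreme value index $\xi<1$ (Theorem 4). Against selfish opponents the first mover's mean rank would tend to one. Against an optimal last mover it tends to $(1-\xi)/(2-\xi)$. This may lie above, at, or below the naive value of one half.

## 2. The Model

### 2.1. The Environment

There are $I\ge2$ large populations. In each period, groups with one member from each population play a game of perfect information, moving in the order $1,\dots,I$. Players $1,\dots,I-1$ are the *earlier movers*, and have $A\ge2$ moves at each node. The last mover has $B\ge2$ moves. The $B$ outcomes available at one of his nodes form a *menu*. In MRR, $B=A$.

The outcomes at the terminal nodes are drawn uniformly and independently from a stock which grows like $t^{1/\alpha}$ in the period $t$. To discuss selection on preferences we must attach fitnesses to outcomes. Put $k=I-1$ and write an outcome as
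$$z=(x,y)=(x_1,\dots,x_k,y).$$
Here $y$ is the last mover's fitness. The number $x_i\in[0,1]$ is player $i$'s *rank*, of which his fitness is a strictly increasing function.

**A1:** *New outcomes are independent draws from a law $\mu$ with independent coordinates. Each $x_i$ is uniform. The distribution function $F$ of $y$ is continuous, is supported in $[0,\infty)$, and has finite mean.*

The earlier movers are selfish: player $i$ orders outcomes by $x_i$. A *preference* for the last mover is a measurable utility function of $(x,y)$ whose distribution under $\mu$ has no atoms. It almost surely orders the stock strictly, as MRR require. The *selfish* preference is $y$.

### 2.2. Cognitive Types and Long-Run Play

A fraction $p_i$ of population $i\le k$ has *ToM*, and the rest are naive. With two stages we write $p=p_1$. We assume that a naive player takes a fixed default move in a game he has not seen.

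Our theorems concern the following *long-run game*. The terminal outcomes are independent draws from $\mu$. The last mover chooses according to his preference. Naive players take the default move. A *ToM* player knows the cognitive types in his group, foresees the outcome of each of his moves, and takes the best. Let $(X_1,\dots,X_k,Y)$ be the outcome reached, and let
$$W=E(Y).$$

This game is the limit of MRR's dynamics. Suppose $B=A$, the intermediate movers all have *ToM*, and $2<\alpha<A^I$. Their Theorem 2 states that the fraction of pairs of outcomes on which each later mover's preference has been revealed tends to one in probability, while the fraction of games already seen tends to zero. With probability tending to one, then, the period game is new, has distinct outcomes, and contains no unrevealed pair. The law of the period outcome converges in total variation to that of $(X,Y)$. Expected fitness converges to $W$, since fitness is bounded by a sum of $A^I$ variables with law $F$. When $B\ne A$, or intermediate populations are mixed, we take the long-run game as the primitive.

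### 2.3. Selection on Preferences

We suppose that the last movers are divided into recognizable lineages, whose choices are recorded separately. Each lineage's preference is learned from its behavior, and the lineage earns the corresponding $W$.

A preference is *optimal* if it maximizes $W$. It is *locally optimal* if, for some $\eta>0$, no preference that changes the choice on a set of menus of probability below $\eta$ yields a higher $W$. Local optimality asks only that small mutations not be favored.

It is useful to allow more general behavior. A *rule* is any measurable way of choosing from a menu, used at all the last mover's nodes. It need not be consistent across menus. It may use independent randomization at each node, whose result the *ToM* players foresee. The greatest fitness attainable by a rule is denoted $W^*$.

Two benchmarks follow from independence. If all earlier movers are naive, selfishness is optimal and each $X_i$ is uniform. If they all have *ToM* and the last mover remains selfish, each $X_i$ has distribution function $x^A$. The difference between these laws is the gain whose fate we study.

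## 3. Results

We begin with two stages. Given the last mover's behavior, let $G$ be the distribution function of $x$ for the outcome he would choose from a random menu. Let $m(x)$ be the conditional mean of $y$ for that outcome, given $x$. Put
$$a(x)=1-p+pA\,G(x)^{A-1}.$$
Player 1's rank has distribution function $H=(1-p)G+pG^A$, and density $h=aG'$. All proofs are in the Appendix.

**Theorem 1:** *Assume A1, and suppose $I=2$ and $p>0$.*

*A) An optimal rule exists, and every optimal rule agrees almost surely with a preference.*

*B) Every locally optimal preference is represented, up to null sets, by the continuously differentiable function*
$$v(x,y)=a(x)\,y+\int_x^1 m\,da. \tag{1}$$
*For $0<x\le1$,*
$$\frac{\partial v}{\partial y}=a(x)>0,\qquad \frac{\partial v}{\partial x}=a'(x)\,[y-m(x)],\qquad a'(x)>0.$$

*C) For such a preference, $m$ is continuous and strictly increasing on $(0,1]$, and $0<F(m(x))<1$. In particular, selfishness is not locally optimal.*

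Player 2 thus behaves as if he were owed $m(x)$ when player 1 receives $x$. He is spiteful when he has less than this, and altruistic when he has more. The more player 1 receives, the more player 2 feels he is owed. No functional form was imposed to obtain this pattern.

The next result determines what the player 1's receive.

**Theorem 2:** *Assume A1, and suppose $I=2$, $p>0$, and $F$ is exponential. Put*
$$\varepsilon=\frac{1+2\log(AB)}{B},\qquad \Delta=\frac{A}{A+1}-\frac12 .$$
*The following hold for every locally optimal preference.*

*A) The law of $X_1$ is within $\varepsilon$ of the uniform law in total variation.*

*B) The $q$-quantiles of the ranks of a ToM player and of a naive player are, respectively,*
$$(1-p)\,q^{1/A}+p\,q\qquad\text{and}\qquad(1-p)\,q+p\,q^{A},$$
*each up to an additive error in $[0,\varepsilon]$.*

*C) Their mean ranks are $\frac12+\Delta-p\Delta$ and $\frac12-p\Delta$, each up to an additive error in $[0,\varepsilon]$.*

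The number $\Delta$ is the mind reader's lead against selfish opponents. By part C this lead survives, up to $\varepsilon$, at every frequency of *ToM*. What changes is who pays for it. Each player who acquires *ToM* gains about $\Delta$, and the response of the player 2's takes about $\Delta$ back from his population.

In MRR's trees, with $A=B$ large, part B has a simple form. The mind readers are spread uniformly over the ranks $[1-p,1]$, and the naive players over $[0,1-p]$. Sophistication sorts the player 1's into a distribution that it does not alter.

Suppose, for example, that fitness equals rank, that *ToM* has a cost strictly between $\varepsilon$ and $\Delta-\varepsilon$, and that player 2's preference remains locally optimal as $p$ changes. Then *ToM* is favored at every frequency, and its fixation leaves the population worse off than it began.

### 3.1. General Environments

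Part A of Theorem 1 holds for every $I$ (Proposition 1 below). So does neutrality, in the following form.

**Theorem 3:** *Assume A1, with $F$ exponential. Fix $I$, $A$ and $p_1,\dots,p_k$, and choose an optimal preference for each $B$. As $B\to\infty$, the law of each $X_i$ converges in total variation to the uniform law.*

To treat other fitness distributions we return to $B=A$. Let $U(t)$ be the $(1-1/t)$-quantile of $F$, with $U(1)$ the bottom of its support.

**A2:** *There are $\xi<1$ and a positive function $c$ such that, for all $r>0$,*
$$\lim_{t\to\infty}\frac{U(tr)-U(t)}{c(t)}=e(r):=\frac{r^\xi-1}{\xi},$$
*where $e(r)=\log r$ if $\xi=0$.*

This is the usual condition that $F$ have extreme value index $\xi$. The index is $-1$ for the uniform distribution. It is $0$ for the exponential, gamma, half-normal and lognormal distributions. It is $1/\beta$ for a Pareto distribution with tail exponent $\beta$.

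**Theorem 4:** *Assume A1–2. Fix $I\ge2$, let $B=A$, and suppose all earlier movers have ToM. Choose an optimal preference for each $A$, and put $n=A^I$. As $A\to\infty$:*

*A) $W^*=U\big(n/(1-\xi)\big)+o(c(n))$.*

*B) $P\{X_1\le x\}\to x^{1-\xi}$ for every $x\in[0,1]$.*

*C) The ranks $X_2,\dots,X_{I-1}$ become uniform, and independent of each other and of $X_1$.*

A selfish last mover obtains the best of $A$ outcomes. By part A, an optimal one does about as well as if he could choose among a fixed fraction of all $A^I$ outcomes. The earlier movers search the tree on his behalf.

They keep little for themselves. The intermediate movers end with the ranks they had when everyone was naive. When $F$ is uniform, a first mover with arbitrarily many moves does only as well as he would with *two* moves against selfish opponents. When $\xi=0$ he gains nothing in rank. When $\xi>0$ his limiting rank is stochastically worse than in the naive world. For a Pareto tail with exponent two, its mean is $1/3$.

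## 4. Extensions

The proof of Theorem 3 uses one property of the earlier movers: the menu reached depends on their payoffs only through each player's ordering of the outcomes on offer. The result therefore holds for any fixed procedure of this kind, such as voting or alternating vetoes.

The evolving population need not move last. Suppose it moves at stage $j\geq 2$, and all later movers are selfish and have *ToM*. Their choices depend only on coordinates independent of the first $j$. The problem of population $j$ is then the one above, with $I=j$.

Three restrictions should be kept in mind. First, independence is used in all our calculations of the earlier movers' ranks. Second, recognition matters, since a selfish mutant who passed for a member of an optimal lineage would do better than its members. Third, only one population's preferences evolve. With two stages this last restriction is harmless, because player 1 cannot gain by being other than selfish. With more stages the intermediate movers have their own reasons to depart from selfishness, and we have not solved the resulting contest.

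## 5. Mind Reading and Manipulation in Economics and Other Literatures

Krebs and Dawkins (1984) argued informally that mind reading and manipulation evolve in response to each other. MRR, and the developments of their model by Robalino and Robson (2016) and Kimbrough, Robalino and Robson (2017), study the mind reader, taking preferences as given.

The idea that observable preferences serve as commitments is that of Frank (1987) and Güth and Yaari (1992). Heifetz, Shannon and Spiegel (2007) show that some departure from selfishness is generically favored, so the last sentence of Theorem 1 is to be expected. Güth and Napel (2006) study the evolution of a parametric aversion to inequality when the same preference is used in ultimatum and dictator games. The sign pattern in Theorem 1 is that of Fehr and Schmidt (1999), with an endogenous curve in place of the diagonal. Rtischev (2012) and Heller and Mohlin (2019) let preferences and the ability to observe them evolve together in a fixed game. Here selection ranges over all orderings of outcomes, and one ordering must serve in all the games that can be assembled from them. To our knowledge, the resulting form (1) and the neutrality results of Theorems 2 and 3 are new.

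The closest mathematics concerns delegation. In Armstrong and Vickers (2010), a principal commits to a set of acceptable projects, and an agent proposes his favorite acceptable one. Kleinberg and Kleinberg (2018) connect this problem to optimal stopping by treating the agent's payoff as reversed time. Our construction for Theorem 4 borrows that idea. The value in part A of that theorem is the asymptotic value of optimal stopping from $n$ independent draws (Kennedy and Kertz, 1991; Livanos and Mehta, 2024). The power law in part B corresponds to the limiting stopping time (see Kennedy and Kertz, 1990, and, for moments, Entwistle, Lustri and Sofronov, 2019). We do not claim these formulas as new. What Theorem 4 shows is that they govern every optimal preference in a game where the last mover has no veto, conditions on only $A$ of the $A^I$ outcomes, and is separated from the first mover by any number of other players.

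## 6. Conclusions

The individual advantage of *ToM* identified by MRR survives the adaptation of those whose minds are read. The advantage to the population may not. In the environments studied here, the last movers acquire interdependent preferences that turn the foresight of others to their own use. With many moves, the upper tail of their fitness decides whether the first movers keep part of their gain, lose exactly all of it, or lose more.

## 7. Appendix

We first state three auxiliary results. Sections 7.2–7.5 use them to prove the theorems, and Sections 7.6–7.8 prove the auxiliary results. When $F$ is exponential we normalize its mean to one.

### 7.1. Auxiliary Results

Fix a rule, and let $\nu$ be the law of its choice from a random menu. Since the choice belongs to the menu,
$$\mu(S)^B\le\nu(S)\le B\mu(S) \tag{2}$$
for every measurable $S$. Thus $\nu$ has a density $g\le B$ with respect to $\mu$.

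There are $N=A^k$ menus. Let $K(z^1,\dots,z^N)$ be the last mover's expected fitness when his choices from them are $z^1,\dots,z^N$, the expectation being over cognitive types. Then $0\le K\le\sum_j y^j$, and
$$W=\int K(z^1,\dots,z^N)\prod_{j=1}^N g(z^j)\,d\mu^N. \tag{3}$$
With $Z^1,\dots,Z^N$ independent of law $\nu$, define the *index* of the rule by
$$v(z)=\sum_{j=1}^N E\,K(Z^1,\dots,Z^{j-1},z,Z^{j+1},\dots,Z^N).$$

The menu reached does not depend on the $y$-coordinates of the choices. Hence $v(x,y)=a(x)y+w(x)$ for bounded functions $a$ and $w$. Moreover $a(x)>0$ whenever all $x_i>0$. Indeed, place $z$ at the menu to which the default moves lead. By (2), with positive probability all other choices are worse than $z$ for every earlier mover, and then $z$ is reached. Since $F$ is continuous, $v$ has no atoms under $\mu$. It is therefore a preference.

**Proposition 1:** *Assume A1, with any $I,A,B$ and $p_1,\dots,p_k$.*

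*i) An optimal rule exists. Every optimal rule almost surely chooses the outcome in the menu that maximizes its index.*

*ii) A locally optimal preference orders almost every pair of outcomes as its index does.*

The second result makes precise the stretching of ranks described in the Introduction. Write $\ell_B=1+\frac12+\dots+\frac1B$, and let $W_B^*$ be the optimal fitness with menus of size $B$.

**Proposition 2:** *Assume A1, with $F$ exponential. Fix $I,A,p_1,\dots,p_k$, and a rule for menus of size $B$, with fitness $W$ and ranks $X_i$. Let $\varphi_1,\dots,\varphi_k$ be probability densities on $[0,1]$, bounded away from zero and infinity. Then*
$$\liminf_{B'\to\infty}\,(W^*_{B'}-\ell_{B'})\ \ge\ W-\ell_B+\sum_{i=1}^kE\log\varphi_i(X_i).$$

The third result is the lower bound in Theorem 4. In that setting put
$$\omega_n=\frac{W^*-U(n)}{c(n)},\qquad \omega=e\Big(\frac1{1-\xi}\Big),\qquad e_n(r)=\frac{U(nr)-U(n)}{c(n)}\quad(r\ge1/n).$$

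**Proposition 3:** *Under the hypotheses of Theorem 4, $\liminf\omega_n\ge\omega$.*

We also need two standard consequences of A2 (de Haan and Ferreira, 2006, Appendix B.2). The function $c$ is regularly varying with index $\xi$. Also, for any $\rho>\max(\xi,0)$ and $\tau>\max(-\xi,0)$, there are $C$ and $t_0$ such that
$$|e_n(r)|\le C\,(r^{\rho}+r^{-\tau}) \tag{4}$$
whenever $n,nr\ge t_0$. Fix such exponents with $\rho<1$ and $\tau<1-\xi$.

After enlarging $C$, (4) holds for all large $n$ and all $r\ge1/n$. Indeed, if $nr<t_0$, then $|e_n(r)|\le|e_n(t_0/n)|+U(t_0)/c(n)=O(n^\tau)$, and $n<t_0/r$. Since the $e_n$ are monotone and $e$ is continuous, $e_n\to e$ locally uniformly on $(0,\infty)$.

### 7.2. Proof of Theorem 1

Part A follows from Proposition 1. Now fix a locally optimal preference.

*The index.* Suppose one menu yields $(x,y)$ and player 1 has *ToM*. Player 2's expected fitness is
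$$G(x)^{A-1}y+\int_x^1m\,dG^{A-1}.$$
Summing over the $A$ menus and adding the naive matches shows that the index equals (1), up to an additive constant. We drop the constant, so that $w(x)=\int_x^1m\,da$. By Proposition 1, $v$ represents the preference.

*Regularity.* The functions $a$ and $w$ are absolutely continuous, so $v$ is continuous. Its distribution function $R$ under $\mu$ is continuous as well. An outcome is chosen when it beats the other $B-1$ outcomes in its menu, so we may take
$$g(x,y)=B\,R(v(x,y))^{B-1}.$$
By dominated convergence,
$$G'(x)=\int g(x,y)\,dF(y)\qquad\text{and}\qquad m(x)G'(x)=\int y\,g(x,y)\,dF(y)$$
are continuous. Hence $a$, $w$ and $v$ are continuously differentiable.

Because $v$ is continuous, it maps the support of $\mu$ into the support of $R$. Let $x>0$. Then $G(x)\ge x^B$ by (2), so $a(x)>0$. If $y$ exceeds the bottom $y_0$ of the support of $F$, then $v(x,y)>v(x,y_0)$, and so $g(x,y)>0$. It follows that $G'(x)>0$ and $a'(x)>0$, and that $m$ is continuous at $x$. The conditional law of $y$ is equivalent to $F$, which gives $0<F(m(x))<1$. Differentiating (1) completes part B.

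*Monotonicity.* Let $0<x<x'\le1$, and let $\bar m$ be the average of $m$ on $[x,x']$ with respect to $da$. Then
$$v(x',y)-v(x,y)=[a(x')-a(x)]\,(y-\bar m).$$
For $y$ in the support of $F$, the segment $[x,x']\times\{y\}$ lies in the support of $\mu$. So $R$ is strictly increasing between $v(x,y)$ and $v(x',y)$. Thus $g(x',y)-g(x,y)$ has exactly the sign of $y-\bar m$. Multiplying by $y-\bar m$ and integrating gives
$$G'(x')\,[m(x')-\bar m]\ >\ G'(x)\,[m(x)-\bar m]. \tag{5}$$

Suppose $m(s)\ge m(s')$ for some $0<s<s'\le1$. Choose $x\in[s,s')$ maximizing $m$ on $[s,s']$, and then $x'\in(x,s']$ minimizing $m$ on $[x,s']$. Then $m(x')\le\bar m\le m(x)$, contradicting (5). So $m$ is strictly increasing. Under the selfish preference $m$ is constant, and part C follows. ■

### 7.3. Proof of Theorem 2

We keep the notation of Section 7.2. Note that $v\ge0$, and define
$$\Psi(s)=\int_0^sB\,R(s')^{B-1}\,ds',$$
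so that $\Psi'(v)=g$.

**Part 1: A conservation law.** Since $|\partial v/\partial x|\le C(1+y)$ and $g\le B$, we may differentiate under the integral sign. For $x>0$,
$$\frac{d}{dx}\int\Psi(v(x,y))\,dF(y)=a'(x)\int g(x,y)\,[y-m(x)]\,dF(y)=0,$$
by the definition of $m$. So the integral on the left is a constant $\kappa$. For the exponential law, integration by parts gives
$$\kappa=\Psi(v(x,0))+a(x)\int_0^\infty g(x,y)e^{-y}\,dy.$$
Writing $b(x)=\Psi(w(x))$, this says that
$$h(x)+b(x)=\kappa. \tag{6}$$
The function $w$ is strictly decreasing, so $b$ is nonincreasing and $h$ is nondecreasing. Also $0\le b\le\kappa$, and $\kappa=1+\int_0^1 b$.

**Part 2: The term $b$ is negligible away from zero.** Every outcome whose first coordinate is less than $x$ has utility greater than $w(x)$. Hence $R(w(x))\le1-x$.

Next, $w(0)=pA\int_0^1 m\,dG^{A-1}$. The integral is the mean of $y$ for an outcome selected from among $(A-1)B$ draws, so it is at most $(A-1)B$. Therefore
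$$b(x)\le w(x)\,B\,R(w(x))^{B-1}\le A^2B\cdot B(1-x)^{B-1}.$$
Put $\delta=2\log(AB)/B$. If $\delta<1$, splitting the integral of $b$ at $\delta$ gives
$$\kappa-1\le\delta\kappa+A^2B(1-\delta)^B\le\delta\kappa+\frac1B.$$
Since $\kappa\ge1$, it follows that $1-1/\kappa\le\varepsilon$. If $\delta\ge1$, this conclusion is trivial.

**Part 3: Conclusion.** By (6), $h\le\kappa$, and so $(h-1)^+\le(1-1/\kappa)h$. Integrating proves part A.

The function $H$ is convex, with $H(0)=0$ and $H(1)=1$. Together with part A, this gives
$$0\le x-H(x)\le\varepsilon.$$
The $q$-quantile $x$ for a *ToM* player satisfies $G(x)^A=q$, so $H(x)=(1-p)q^{1/A}+pq$. For a naive player it satisfies $G(x)=q$, so $H(x)=(1-p)q+pq^A$. This proves part B. Integrating over $q$ gives part C. ■

### 7.4. Proof of Theorem 3

Put $D_B=W_B^*-\ell_B$. The best of all $NB$ outcomes has mean fitness $\ell_{NB}\le\ell_B+\log N$, so $D_B\le\log N$. Proposition 2 with all $\varphi_i=1$ gives $\liminf_{B'}D_{B'}\ge D_B$ for every $B$. Hence $D_B$ converges to a finite limit $D$.

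Let $h_i$ be the density of $X_i$ under an optimal preference for menus of size $B$. It is bounded by $NB$. Apply Proposition 2 with $\varphi_i=(1-\delta)h_i+\delta$, use $\varphi_i\ge(1-\delta)h_i$, and let $\delta\to0$. We obtain
$$\sum_{i=1}^k\int_0^1h_i\log h_i\ \le\ D-D_B.$$
Each term is a relative entropy with respect to the uniform law. By Pinsker's inequality it is at least twice the squared total variation distance. The right side tends to zero. ■

### 7.5. Proof of Theorem 4

**Part 1: A one-dimensional bound.** The $A$ subgames following player 1's move yield independent outcomes with a common law. Each subgame has $n/A$ terminal nodes, so this law is at most $(n/A)\mu$. Player 1 takes the outcome with the largest $x_1$. Hence, if $H$ is the distribution function of $X_1$, the law of $(X,Y)$ has density at most
$$n\,H(x_1)^{1-1/A}$$
with respect to $\mu$.

The density $h=H'$ is positive almost everywhere, because all $n$ outcomes can have $x_1$ in any given set of positive measure. Let $Q_n=H^{-1}$, and define
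$$r_n(q)=\frac{q^{1-1/A}}{h(Q_n(q))}.$$
A change of variables gives
$$Q_n(q)=\int_0^q r_n(s)\,s^{-1+1/A}\,ds,\qquad Q_n(1)=1. \tag{7}$$

Condition on $X_1=Q_n(q)$. The remaining coordinates have density at most $nr_n(q)$ with respect to their law under $\mu$. In particular, $r_n(q)\ge1/n$. Put $\theta=nr_n(q)\,[1-F(Y)]$. Then $(X_2,\dots,X_k,\theta)$ has a Lebesgue density $d_n\le1$ on $[0,1]^{k-1}\times(0,nr_n(q))$. The normalized fitness $(Y-U(n))/c(n)$ equals $e_n(r_n(q)/\theta)$ almost surely.

Define
$$f_n(r)=\int_0^1e_n(r/\theta)\,d\theta.$$
Both $d_n$ and $\mathbf 1_{\{\theta\le1\}}$ integrate to one, and $e_n$ is nondecreasing. So the conditional mean of normalized fitness is $f_n(r_n(q))-J_n(q)$, where
$$J_n(q)=\int\big|\mathbf 1_{\{\theta\le1\}}-d_n\big|\cdot\big|e_n(r_n(q)/\theta)-e_n(r_n(q))\big|\ \ge\ 0. \tag{8}$$
Consequently
$$\omega_n=\int_0^1f_n(r_n(q))\,dq-\int_0^1J_n(q)\,dq. \tag{9}$$

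**Part 2: The limiting problem.** By (4) and dominated convergence, $f_n(r)$ tends to $f(r)=\int_0^1e(r/\theta)\,d\theta$. The $f_n$ are nondecreasing, so the convergence is locally uniform, and $f_n(r)\le C(1+r^\rho)$. The limit is strictly concave, with $f'(r)=r^{\xi-1}/(1-\xi)$.

Put $\lambda=(1-\xi)^{-\xi}$. For $q\in(0,1)$, the function $f(r)-\lambda r/q$ has the unique maximizer
$$r_*(q)=\frac{q^{1/(1-\xi)}}{1-\xi}.$$
Call the maximum $L(q)$. Direct integration gives, for any $\chi>0$,
$$\int_0^1\frac{r_*(q)}q\,dq=1,\qquad\int_0^1f(\chi\, r_*(q))\,dq=e\Big(\frac{\chi}{1-\xi}\Big). \tag{10}$$
So $L$ is integrable and $\omega=\lambda+\int L$.

Now set
$$L_n(q)=f_n(r_n(q))-\lambda\, r_n(q)\,q^{-1+1/A}.$$
By (7) and (9),
$$\omega-\omega_n=\int_0^1(L-L_n)+\int_0^1J_n. \tag{11}$$
The functions $L_n$ are bounded above by the constant $\sup_{r>0}[C(1+r^\rho)-\lambda r]$.

Fix $q$, and consider a subsequence on which $r_n(q)$ converges in $[0,\infty]$. There are three cases.

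- If the limit is infinite, then $L_n(q)\to-\infty$.
- If it is zero, monotonicity of $f_n$ gives $\limsup L_n(q)\le f(0+)<L(q)$.
- If it is $r\in(0,\infty)$, then $L_n(q)\to f(r)-\lambda r/q$.

Thus $\limsup L_n(q)\le L(q)$. Moreover, $L_n(q)$ can tend to $L(q)$ along a subsequence only if $r_n(q)\to r_*(q)$ along it.

By dominated convergence, $\int(L_n-L)^+\to0$. So (11) gives $\limsup\omega_n\le\omega$, and Proposition 3 gives $\omega_n\to\omega$. In view of A2, this is part A.

**Part 3: The ranks.** It now follows from (11) that $L_n-L$ and $J_n$ both tend to zero in $L^1$. Every subsequence has a further subsequence on which they do so almost everywhere. It suffices to prove parts B and C along such a subsequence. By Part 2, $r_n\to r_*$ almost everywhere along it.

The integrands in (7) are probability densities, and converge almost everywhere to the probability density $r_*(s)/s$. By Scheffé's lemma, $Q_n(q)\to q^{1/(1-\xi)}$ uniformly. This is part B.

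Finally, fix $q$ with $r_n(q)\to r_*(q)$ and $J_n(q)\to0$. For any $\delta\in(0,1)$, the second factor in (8) is eventually bounded away from zero on $\{\theta\le1-\delta\}$, since $e$ is strictly increasing. So $d_n\to1$ in $L^1$ on that set. As $\delta$ is arbitrary and $d_n$ is a probability density, $d_n\to\mathbf 1_{\{\theta\le1\}}$ in $L^1$. The conditional law of $(X_2,\dots,X_k)$ therefore tends to the uniform law on the cube, for almost every $q$. Integrating over $q$ gives part C. ■

### 7.6. Proof of Proposition 1

*i)* A rule is a vector $(\sigma_1,\dots,\sigma_B)$ of nonnegative functions in $L^\infty(\mu^B)$ that sum to one. The set of rules is convex and weak-* sequentially compact. For $\phi\in L^1(\mu)$,
$$\int\phi\, g\,d\mu=\sum_{j=1}^B\int\phi(z^j)\,\sigma_j(z^1,\dots,z^B)\,d\mu^B,$$
so $g$ depends weak-* continuously on the rule. The densities are bounded by $B$, and finite sums of product functions are dense in $L^1(\mu^N)$. Since $K\in L^1(\mu^N)$, the fitness (3) is weak-* sequentially continuous. A maximum therefore exists.

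Let an optimal rule have density $g$ and index $v$, and let another rule have density $\tilde g$. The derivative of (3) at $g$ in the direction $\tilde g-g$ is $\int v(\tilde g-g)\,d\mu$, and it cannot be positive. So the optimal rule maximizes the expected index of the chosen outcome. It must then choose the outcome of highest index from almost every menu.

*ii)* Represent the preference by a utility $u$ that is uniform under $\mu$, so that $g=Bu^{B-1}$. Suppose $u$ and $v$ disagree on a set of pairs of positive measure. Then there are numbers $u_1>u_2$ and $v_1<v_2$ such that the sets
$$\{u>u_1,\ v<v_1\}\qquad\text{and}\qquad\{u<u_2,\ v>v_2\}$$
both have positive measure.

For small $\eta$, take subsets $S$ and $S'$ of these sets, each of measure $\eta$, within a fixed bounded region. As $\mu$ is an atomless Borel measure, there is a measure-preserving involution $\pi$, defined up to null sets, that exchanges $S$ and $S'$ and fixes all other points. The preference $u\circ\pi$ changes the choice with probability at most $2B\eta$. Its density is $g\circ\pi$.

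Expand (3) in powers of $g\circ\pi-g$. The linear term is
$$\int_S[g(z)-g(\pi z)]\,[v(\pi z)-v(z)]\,d\mu\ \ge\ B\,(u_1^{B-1}-u_2^{B-1})(v_2-v_1)\,\eta.$$
Each remaining term contains at least two factors $g\circ\pi-g$, and is $O(\eta^2)$. So fitness increases for all small $\eta$, contradicting local optimality. ■

### 7.7. Proof of Proposition 2

Let $\Phi_i$ be the distribution function of $\varphi_i$, and put $\varphi(x)=\prod_i\varphi_i(x_i)$. Associate with each outcome $(x,y)$ the *relabeled* outcome
$$\tilde x_i=\Phi_i^{-1}(x_i),\qquad \tilde y=y-\log\varphi(\tilde x).$$
Under $\mu$, the relabeled outcome has density
$$\varphi(\tilde x)\,e^{-\tilde y-\log\varphi(\tilde x)}=e^{-\tilde y}\qquad\text{on }\{\tilde y\ge-\log\varphi(\tilde x)\}.$$
Its law therefore agrees with $\mu$ on $\{\tilde y>M\}$, where $M=\sup|\log\varphi|$.

Define a rule for menus of size $B'>B$ as follows. Relabel the outcomes, and let $T$ be the $(B+1)$-th largest value of $\tilde y$. Take the $B$ outcomes above it, in random order. Apply the given rule to the pairs $(\tilde x,\tilde y-T)$, and choose the corresponding actual outcome.

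Each $\Phi_i$ is strictly increasing, so the earlier movers select the same menu whether they compare $x$ or $\tilde x$. The last mover's fitness is
$$T+(\tilde y-T)+\log\varphi(\tilde x), \tag{12}$$
evaluated at the menu and outcome reached.

Suppose first that the relabeled outcomes had law exactly $\mu$. By lack of memory, the $B$ pairs $(\tilde x,\tilde y-T)$ in a menu would be independent draws from $\mu$, independent of $T$. Also $E(T)=\ell_{B'}-\ell_B$. The identity of the menu reached would be independent of the $N$ values of $T$. The mean of (12) would then be
$$\ell_{B'}-\ell_B+W+\sum_iE\log\varphi_i(X_i). \tag{13}$$

Now couple each relabeled outcome with a draw from $\mu$, so that the two coincide whenever either has last coordinate above $M$. The two versions of (12) agree if every menu has at least $B+1$ outcomes above $M$. The number of such outcomes in a menu is binomial with parameters $B'$ and $e^{-M}$, so this fails with probability exponentially small in $B'$. Both versions of (12) have second moments bounded by a polynomial in $B'$. By the Cauchy–Schwarz inequality, the true fitness differs from (13) by $o(1)$. ■

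### 7.8. Proof of Proposition 3

Fix $\delta\in(0,1)$. Put
$$\chi=(1-\delta)^k,\qquad t_n=\frac{1-\xi}{n\chi},$$
and take $n$ so large that $t_n<1$. Define the *level* of an outcome to be $t=(x_1-\delta)/(1-\delta)$.

Call an outcome a *deterrent* if $x_i<\delta$ for all $i$. Call it a *lure* if
$$x_i>\delta\ \text{ for all } i,\qquad t\ge t_n,\qquad 1-F(y)\le t_n/t.$$
Every earlier mover prefers every lure to every deterrent. Consider a rule that chooses a lure when there is one, and otherwise a deterrent when there is one.

**Part 1: The limiting law of fitness.** For $s\in[t_n,1]$, an outcome is a lure of level above $s$ with probability
$$\chi\int_s^1\frac{t_n}{t}\,dt=\frac{\Lambda(s)}n,\qquad\text{where }\Lambda(s)=(1-\xi)\log(1/s).$$
The expected number of lures in the game is $\Lambda_n=\Lambda(t_n)=O(\log A)$.

Let $\mathcal E$ be the event that every menu contains a deterrent. Its complement has probability at most $n(1-\delta^k)^A$, which vanishes faster than any power of $1/n$. On $\mathcal E$, backward induction shows that a subgame yields a lure if it contains one, and a deterrent otherwise.

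The probability that two lures follow the same move of player 1 is at most $\Lambda_n^2/A$, which tends to zero. The probability that there is no lure also tends to zero. So, with probability tending to one, play ends at the lure of highest level in the game.

The probability that no lure has level above $s$ is $(1-\Lambda(s)/n)^n$, which tends to $s^{1-\xi}$. Given the highest level $t$, the corresponding lure has $1-F(y)=\theta t_n/t$, with $\theta$ uniform. Its normalized fitness is
$$e_n\Big(\frac{\chi t}{(1-\xi)\theta}\Big).$$
Thus normalized fitness converges in law to $e(\chi r_*(q)/\theta)$, where $q$ and $\theta$ are independent and uniform, and $r_*$ is as in Section 7.5. By the direct calculation (10), this limit has mean $e(\chi/(1-\xi))$.

**Part 2: Bad outcomes contribute little.** Let $\hat t$ be the level of the outcome reached if $\mathcal E$ holds and that outcome is a lure. Otherwise put $\hat t=t_n$. Since $\chi t_n/(1-\xi)=1/n$, in both cases normalized fitness is at least
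$$e_n\Big(\frac{\chi\hat t}{1-\xi}\Big)\ge-C'\,\hat t^{-\tau},$$
by (4), for a constant $C'$ independent of $n$.

Let $s\in[t_n,1]$. The probability that a given move of player 1 is followed by exactly one lure, and that its level exceeds $s$, is
$$\frac{\Lambda(s)}{A}\Big(1-\frac{\Lambda_n}{n}\Big)^{n/A-1}\ \ge\ \frac{\Lambda(s)}A\Big(1-\frac{\Lambda_n}A\Big).$$
These $A$ events are independent. If one of them occurs together with $\mathcal E$, then $\hat t>s$. Fix $\tau'$ with $\tau<\tau'<1-\xi$. For all large $n$ and all $s\in[t_n,1]$,
$$P\{\hat t\le s\}\le s^{(1-\xi)(1-\Lambda_n/A)}+P(\mathcal E^c)\le2s^{\tau'}.$$
Hence the variables $\hat t^{-\tau}$ are uniformly integrable. So are the negative parts of normalized fitness.

Part 1 and Fatou's lemma now give $\liminf\omega_n\ge e(\chi/(1-\xi))$. Letting $\delta\to0$ completes the proof. ■
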